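# A Square-Root Law for Variational Sparse Spectrum Gaussian Processes with Many Features

Claude

*Autonomous unpublished manuscript*

## Abstract

The PAC-Bayesian oracle inequality of Föll and Steinwart for deep Gaussian processes contains a residual, made of posterior variances, that does not vanish with the sample size. We study the cost of removing it in the variational sparse spectrum model with $M$ features, squared exponential kernel and sampled phases. Consider a layer whose weights, frequencies and inputs are independent under the posterior. Either its Kullback–Leibler divergence is at least of order $M$, or the divergence times the posterior variance is at least a constant times the empirical variance of the fitted values. This holds at any depth and for all amplitudes, length scales and pseudo-inputs.

For one layer on a sufficiently fine grid, we find the exact exponent of the optimized oracle bound over Sobolev balls of smoothness $\beta>d/2$, for every growth $M\asymp n^\gamma$ in the effective sample size $n$. The exponent is minimax for a single value of $\gamma$. For $\gamma>1+d/(4\beta+2d)$ the rate is $n^{-\beta/(2\beta+d)+o(1)}$, the square root of the minimax rate. In this range, under Gaussian noise of known variance, it is also the worst-case squared error of the predictive mean that maximizes the variational lower bound.

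**Keywords:** PAC-Bayesian theory, Deep Gaussian processes, Sparse spectrum approximation, Variational inference, Lower bounds

## 1 Introduction

Variational inference makes Gaussian processes (GPs) and deep Gaussian processes (DGPs) tractable, and PAC-Bayesian theory turns the variational objective into a risk bound. Föll and Steinwart (2019) carried this out for several DGPs, deriving their bounds explicitly for the sparse spectrum model and its variational version (VSS). Their oracle inequality converges at rate $N^{-1/2}$ in the number $N$ of replicates, but its limit is a positive residual. It is natural to try to remove the residual by tuning the prior, and to take many features so that the model is close to the GP it approximates.

We show that these two aims conflict in the VSS model with squared exponential kernel and sampled phases. The cause is that the variational posterior makes the weights independent of the frequencies. At any depth, the residual and the divergence then obey a product inequality unless the divergence is of order $M$ or more (Theorems 1 and 2). For one layer on a grid, we determine the exponent of the best oracle bound over Sobolev balls for every polynomial number of features (Theorem 3). With sufficiently many features and Gaussian noise, the trained model has this rate as well: slightly more than $n$ features make $n$ observations worth about $\sqrt n$ (Theorem 4). Allowing the weights to depend on the frequencies removes the loss from the bound (Theorem 5).

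## 2 Related Work on the theoretical analysis of variational GPs

The VSS approximation is due to Gal and Turner (2015), and its deep recurrent version to Föll et al. (2019). The bounds of Föll and Steinwart (2019) build on Alquier et al. (2016). To our knowledge, the dependence of the VSS convergence rate on $M$ was not known.

For inducing variables, Burt et al. (2019) bound the number needed to approximate the posterior. Nieman et al. (2023) show for spectral inducing variables that order $n^{d/(2\beta+d)}$ is necessary and sufficient for minimax rates, and Nieman and Szabó (2025) treat hyperparameter selection. In that theory, further variables do not worsen the rate. For VSS we find that they do.

The closest negative results concern wide Bayesian neural networks. Coker et al. (2022) prove that diagonal Gaussian posteriors revert to a fixed prior when the activation is odd. Zhang and Randrianarisoa (2026) study tempering for linear networks with fixed data and prior, and locate transitions of the mean and variance at inverse temperatures $\sqrt M$ and $M$. We borrow from Coker et al. the Cauchy–Schwarz argument that bounds a shift of the mean by $\mathbf{KL}/\sqrt M$. Those results do not give rates for VSS, whose features have non-zero prior means and whose prior is tuned.

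Odgers et al. (2026) and Harvey et al. (2026) find inflated variances and underfitting in linear regression with restricted posterior covariances. Our lower bounds allow arbitrary dependence among the weights and among the frequencies, and non-Gaussian posteriors.

## 3 PAC-Bayesian Theory: Notation and Definitions

An experimenter fixes states $x_1,\dots,x_K$ and observes iid vectors $y^1,\dots,y^N\in\mathbb R^K$ with mean $\mu$. For functions on the states we write
$$\langle g,g'\rangle=\frac1K\sum_kg(x_k)g'(x_k),\qquad \|g\|^2=\langle g,g\rangle,\qquad \|g\|_1=\frac1K\sum_k|g(x_k)|.$$
Euclidean norms are denoted by $|\cdot|$. Unless stated otherwise, the loss is the Gaussian negative log likelihood with unit variance, $|y-f|^2/2$ up to a constant. Its risk is $\mathcal L$ and its empirical risk is $\mathcal L_{\mathbb D}$.

Let $P$ be the prior and $Q$ a posterior. We put
$$\bar f=\mathbf E_Qf,\qquad R=\mathbf E_Q\|f-\mu\|^2,$$
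so that $\mathbf E_Q\mathcal L(f)-\mathcal L(\mu)=KR/2$. At inverse temperature $\lambda$, the variational posterior minimizes
$$\lambda\,\mathbf E_Q\mathcal L_{\mathbb D}(f)+\mathbf{KL}(Q\|P).\tag{1}$$
For $\lambda=N$ this is the negative variational lower bound. The general oracle inequality (Föll and Steinwart, 2019, Theorem 4, after Alquier et al.) has the right-hand side
$$\mathcal U(\lambda)=\inf_Q\Big\{\mathbf E_Q\mathcal L(f)+\frac{\mathbf{KL}(Q\|P)+\log(1/\tau)+\Psi(\lambda,N)}{\lambda}\Big\}.\tag{2}$$
Here $Q$ runs over the variational family, $\tau\in(0,1]$, and $\Psi=\log\mathbf E_P\mathbf E_{\mathbb D}\,e^{\lambda(\mathcal L-\mathcal L_{\mathbb D})}\ge0$.

## 4 The Variational Sparse Spectrum models

A VSS layer with squared exponential kernel is
$$f(x)=\sigma\sqrt{2/M}\sum_{m=1}^Ma_m\phi_m(x),\qquad \phi_m(x)=\cos\big(z_m^TD(x-u_m)+b_m\big),$$
where $x\in\mathbb R^d$ and $D=\operatorname{diag}(1/\ell_1,\dots,1/\ell_d)$. Under the prior, the weights $a\in\mathbb R^M$ and the frequencies $z=(z_1,\dots,z_M)$ are independent and standard normal. The phases $b_m$ are sampled uniformly once and then fixed. The amplitude $\sigma>0$, the length scales $\ell_q>0$ and the pseudo-inputs $u_m\in\mathbb R^d$ are the *hyperparameters*. We do not restrict their values.

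The deep recurrent model has $L+1$ such layers, with noise variances $\nu_l^2$. The inputs $X_1,\dots,X_K$ of a layer consist of external inputs and hidden states, so they may be random. For one layer we define
$$B=\mathbf{KL}(Q_{a,z}\|P_{a,z}),\qquad V=\frac1K\sum_k\operatorname{Var}_Qf(X_k),$$
and we let $S^2$ be the empirical variance of the fitted values $\mathbf E_Qf(X_k)$, $k\le K$. We add the index $l$ when there are several layers.

Theorem 5 of Föll and Steinwart uses a loss that is summed over the layers. Its right-hand side contains $\mathcal L_{\rm Ora}+\mathbf{KL}(Q\|P)/\sqrt N$ for a reference posterior $Q$. We use only two properties of these terms:
$$\mathcal L_{\rm Ora}\ge\sum_{l=1}^{L+1}\frac{KV_l}{2\nu_l^2},\qquad \mathbf{KL}(Q\|P)\ge\sum_{l=1}^{L+1}B_l.\tag{3}$$
The first drops the variances of the hidden states from the definition of $\mathcal L_{\rm Ora}$. The second holds because the parameters of different layers are independent under the prior.

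## 5 Lower Bounds and Exact Rates for VSS models

**Assumption 1 (A1) [Spread phases].** At least $M/4$ indices satisfy $|\sin b_m|\ge1/2$ and $|\cos b_m|\ge1/2$. We call these indices *good*.

**Assumption 2 (A2) [Factorized posterior].** Under $Q$, the three blocks $a$, $z$ and $(X_1,\dots,X_K)$ are independent.

Uniform phases satisfy (A1) with probability at least $1-e^{-M/72}$, by Hoeffding's inequality. The VSS posteriors of Föll and Steinwart satisfy (A2) in every layer. The first two theorems are proved in Appendix A.

**Theorem 1. (Product inequality)** *There are universal constants $c_0,C_0>0$ such that, under (A1) and (A2) and for all hyperparameters,*
$$B>c_0M\qquad\text{or}\qquad S^2\le C_0\,BV.$$

**Theorem 2. (Oracle bounds at any depth)**

*(a) Let every layer satisfy (A1) and (A2). If $\mathbf{KL}(Q\|P)\le c_0M$, then*
$$\mathcal L_{\rm Ora}\cdot\mathbf{KL}(Q\|P)\ge\frac K{2C_0}\Big(\sum_l\frac{S_l}{\nu_l}\Big)^2.$$
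*Without this condition, for every $\lambda>0$,*
$$\mathcal L_{\rm Ora}+\frac{\mathbf{KL}(Q\|P)}\lambda\ge\sum_l\min\Big\{\frac{c_0M}\lambda,\ \frac{S_l}{\nu_l}\sqrt{\frac{2K}{C_0\lambda}}\Big\}.$$

*(b) Fix $K$ and a non-constant $\mu$, and let $y^i\sim\mathcal N(\mu,I_K)$. Take the loss of Section 3 at the output layer, and let this layer satisfy (A1) and (A2) throughout the variational family. Then*
$$\mathcal U(\lambda)-\mathcal L(\mu)\ge c\big(\min\{1,M/\lambda,\lambda^{-1/2}\}+\min\{1,\lambda/N\}\big),$$
*where $c>0$ depends only on $\mu$.*

At $\lambda=\sqrt N$, the excess in (b) is therefore at least of order $N^{-1/4}$ once $M\ge N^{1/4}$. Once $M\ge N^{1/3}$, no choice of $\lambda$ brings it below order $N^{-1/3}$. This is consistent with convergence to $\mathcal L_{\rm Ora}$ at rate $N^{-1/2}$ for a fixed model. It shows that, with many features, tuning cannot remove the residual at that rate.

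We now let the design grow and consider one layer with deterministic inputs. Put $n=\lambda K$, which is the number of scalar observations when $\lambda=N$. Per state, the part of (2) that depends on $Q$ has the optimized excess
$$F(\mu)=\inf_{\sigma,\ell,u}\ \inf_{Q=Q_a\otimes Q_z}\Big\{\frac R2+\frac Bn\Big\}.$$

**Assumption 3 (A3) [Sobolev regression].** The numbers $d$, $\beta>d/2$ and $\gamma>0$ are fixed, $n\to\infty$ and $M\asymp n^\gamma$. The states form the grid $\{0,1/G,\dots,(G-1)/G\}^d$, with $K=G^d\ge n^{d/(2\beta+d)}$. With $[j]=(1+|j|^2)^{1/2}$, the real function $\mu$ belongs to
$$\mathcal W=\Big\{\sum_{j\in\mathbb Z^d}\mu_je^{2\pi\mathrm i\,j^Tx}:\ \sum_j[j]^{2\beta}|\mu_j|^2\le1\Big\}.$$

The classical minimax rate for the squared error at this smoothness is $n^{-2\beta/(2\beta+d)}$. Put $\alpha=\beta-d/2$, $\alpha'=\max\{\alpha,1\}$ and
$$r(\gamma)=\begin{cases}\min\{2\beta\gamma/d,\ 1-\gamma\},&\gamma\le\frac12,\\[4pt] \max\Big\{\dfrac{2-\gamma}3,\ \dfrac\beta{2\beta+d},\ \dfrac{2d+\alpha'-d\gamma}{3d+2\alpha'+d(\alpha'-\alpha)/\beta}\Big\},&\gamma>\frac12.\end{cases}$$

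**Theorem 3. (Exact exponent of the oracle bound)** *For one layer, under (A1) and (A3),*
$$\sup_{\mu\in\mathcal W}F(\mu)=n^{-r(\gamma)+o(1)}.$$
*The upper bound holds in the form $Cn^{-r(\gamma)}\log^2n$. It is attained by diagonal Gaussian posteriors and by hyperparameters that do not depend on $\mu$.*

The proof is in Appendices B and C. Two values of $\gamma$ stand out:
$$\gamma_1=\frac d{2\beta+d},\qquad\gamma_2=1+\frac d{4\beta+2d}.$$
The exponent is minimax only at $\gamma_1$. It is below $1/2$ for all $\gamma>1/2$, however large $\beta$ is. It equals $\beta/(2\beta+d)$ for all $\gamma\ge\gamma_2$.

The square root has a simple explanation. Unless $B$ is of order $M$, a fixed fraction of the prior variance survives, so risk $v$ requires $\sigma^2\lesssim v$ at length scales $\ell\le1$. For large $M$ the mean is built from the prior means of the features, which are bumps of width $\ell$. A signal of size one then costs $B\asymp\ell^{-2d}/v$. The balance $nv=\ell^{-2d}/v$ reads $\sqrt n\,v=\ell^{-d}$, which is the usual balance with $\sqrt n$ in place of $n$.

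The next theorem shows that the trained model has the same rate (proof in Appendix D).

**Theorem 4. (Risk of the trained model)** *Consider one layer under (A1) and (A3), with $\gamma>1/2$. Let $y^i-\mu$ be centered Gaussian with covariance at most $I_K$. Let $1\le\lambda\le N$ and $\lambda K/N\le M^{1-\delta}$ for a fixed $\delta>0$; such a $\delta$ always exists if $\gamma>1$. Minimize (1), up to an error of one, over all hyperparameters and over a family of factorized posteriors that contains the diagonal Gaussians. Then each of the following holds with probability tending to one.*

*(a) Uniformly in $\mu\in\mathcal W$, we have $\|\bar f-\mu\|^2\le R\le Cn^{-r(\gamma)}\log^2n$.*

*(b) For every $\eta>0$ and suitable deterministic $\mu=\mu^{(n)}\in\mathcal W$, we have $R\ge n^{-r(\gamma)-\eta}$.*

*(c) If $\gamma>\gamma_2$, then for every $\eta>0$ and suitable deterministic $\mu=\mu^{(n)}\in\mathcal W$,*
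$$\|\bar f-\mu\|^2\ge n^{-\beta/(2\beta+d)-\eta}.$$

Finally, the deterioration beyond $\gamma_1$ is caused by the factorization (proof in Appendix C).

**Theorem 5. (Dependent weights)** *Consider one layer under (A1) and (A3), with $\gamma\ge\gamma_1$. There are hyperparameters such that every $\mu\in\mathcal W$ has a posterior, with $z$ diagonal Gaussian and $a$ Gaussian given $z$, for which*
$$R/2+B/n\le n^{-2\beta/(2\beta+d)+o(1)},$$
*uniformly in $\mu$.*

### 5.1 An example

For $d=1$ and $\beta=2$, the theorems give the following bounds, up to factors $n^{o(1)}$.

| Features $M$ | Factorized posterior (exact) | Dependent weights (attained) |
|---|---|---|
| $n^{1/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |
| $n^{1/2}$ | $n^{-1/2}$ | $n^{-4/5}$ |
| $n$ | $n^{-5/12}$ | $n^{-4/5}$ |
| $n^\gamma$, $\gamma\ge11/10$ | $n^{-2/5}$ | $n^{-4/5}$ |

## 6 Conclusion

For VSS models with many features, reducing the residual in the oracle inequality costs a divergence that is polynomial in the accuracy. For one layer we determined the resulting exponent. Full covariances within the blocks, non-Gaussian posteriors and hyperparameter optimization do not improve on it. Limiting the number of features or coupling weights and frequencies does.

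The constants in Theorem 1 are far from optimized. The exact nonparametric exponent for deep models remains open. We have also not treated optimized phases, other kernels (including spectral mixtures), or the trained model outside the range of Theorem 4.

# Appendix

We may assume $B<\infty$. For factorized $Q$ we write $B=B_a+B_z$ and $\bar a=\mathbf E_Qa$. We use three standard facts.

- **(F1)** $\mathbf E_Q\Gamma\le\mathbf{KL}(Q\|P)+\log\mathbf E_Pe^\Gamma$ (Donsker–Varadhan).
- **(F2)** $2B_a\ge|\bar a|^2+\sum_i(t_i-1-\log t_i)$, where $t_i$ are the eigenvalues of $\operatorname{Cov}_Q(a)$. This holds because Gaussians maximize entropy for a given covariance.
- **(F3)** The marginal densities $q_m$ of $z_m$ and the prior density $p$ satisfy $\sum_m\big(\int|q_m-p|\big)^2\le2B_z$. This is Pinsker's inequality together with superadditivity for a product prior.

## A Proof of Theorem 1 and Theorem 2

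**Lemma 1. (Contrasts)** *There are universal $\kappa,c_0>0$ with the following property. Assume (A1), $Q=Q_a\otimes Q_z$ and $B\le c_0M$. For deterministic $x,x'$ put $\Delta=D(x-x')/2$, $\rho=\min\{1,|\Delta|\}$ and $Y=f(x)-f(x')$. Then*
$$\operatorname{Var}Y\ge2\kappa\sigma^2\rho^2,\qquad(\mathbf EY)^2\le112\,\sigma^2\rho^2B.$$

**Proof.** We may assume $\Delta\ne0$. With $v_m=D((x+x')/2-u_m)$,
$$Y=-2\sigma\rho\sqrt{2/M}\;a^T\psi,\qquad\psi_m(z_m)=\sin(z_m^Tv_m+b_m)\sin(z_m^T\Delta)/\rho.$$

*Step 1: under the prior, $\psi$ is not concentrated near any point.* We have
$$\psi_m(z_m)-\psi_m(-z_m)=2\sin b_m\,\cos(z_m^Tv_m)\sin(z_m^T\Delta)/\rho.$$
The set $\{|\cos|<1/10\}$ consists of intervals of half-length at most $\pi/20$ around $\pi/2+\pi\mathbb Z$. It occupies at most a fifth of every interval $[-t,t]$. A centered Gaussian is a mixture of uniform laws on such intervals, so $P(|\cos(z_m^Tv_m)|<1/10)\le1/5$.

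By unimodality, the density of $z_m^T\Delta$ modulo $\pi$ is at most $1/\pi+1/(\sqrt{2\pi}|\Delta|)$. The set $\{|\sin|<\rho/10\}$ has length at most $\pi\rho/10$ modulo $\pi$. Hence $P(|\sin(z_m^T\Delta)|<\rho/10)\le3/10$.

For good $m$ it follows that $|\psi_m(z_m)-\psi_m(-z_m)|\ge1/100$ with probability at least $1/2$. By symmetry of the prior, $P(|\psi_m-t|\ge1/200)\ge1/4$ for every real $t$. Therefore $\mathbf E_Pe^{-(\psi_m-t)^2}\le e^{-4\kappa}$ for a universal $\kappa\in(0,1)$. Independence and (A1) give
$$\mathbf E_Pe^{-|\psi-y|^2}\le e^{-\kappa M}\qquad\text{for all }y\in\mathbb R^M.\tag{4}$$

*Step 2: moments.* We have $\psi_m^2\le1+(z_m^T\Delta/|\Delta|)^2$. For $B\le M$, (F1) with $\Gamma=\frac14\sum_m(z_m^T\Delta/|\Delta|)^2$ gives
$$\mathbf E_Q|\psi|^2\le M+4B+2M\log2\le7M.$$
Since $|\bar a|^2\le2B$, we obtain $(\mathbf EY)^2\le(8\sigma^2\rho^2/M)\cdot2B\cdot7M$. This is the second claim.

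*Step 3: the variance.* Let $W$ be the span of the eigenvectors of $\operatorname{Cov}_Q(a)$ with eigenvalue below $1/2$. By (F2), $\dim W\le11B_a$. Because $a$ and $z$ are independent,
$$\operatorname{Var}(a^T\psi)\ge\mathbf E_Q\big[\psi^T\operatorname{Cov}_Q(a)\psi\big]\ge\tfrac12\mathbf E_Q\operatorname{dist}(\psi,W)^2.$$
Put $A=28/\kappa$. Let $y$ be a centered Gaussian vector in $W$ with variance $(A-1)/2$ in each direction. Gaussian integration gives
$$\mathbf E_ye^{-|\psi-y|^2}\ge A^{-\dim W/2}\exp\big(-\operatorname{dist}(\psi,W)^2-|\psi|^2/A\big).$$
Average (4) over $y$ and apply (F1) to the exponent on the right. This yields
$$\mathbf E_Q\operatorname{dist}(\psi,W)^2\ge\kappa M-B_z-\tfrac{11}2B_a\log A-7M/A\ge\kappa M/2,$$
provided that $c_0=\kappa/(24\log A)$. Thus $\operatorname{Var}Y\ge(8\sigma^2\rho^2/M)\cdot\kappa M/4$. ∎

**Proof of Theorem 1.** Let $B\le c_0M$ and $Y_{kk'}=f(X_k)-f(X_{k'})$. By (A2), Lemma 1 applies conditionally on the inputs $X$. With $C_0=56/\kappa$,
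$$(\mathbf EY_{kk'})^2\le\mathbf E\big(\mathbf E[Y_{kk'}|X]\big)^2\le C_0B\,\mathbf E\operatorname{Var}(Y_{kk'}|X)\le C_0B\operatorname{Var}Y_{kk'}.$$
Averaged over all $(k,k')$, the left side is $2S^2$ and the right side is at most $2C_0BV$. ∎

**Proof of Theorem 2.** (a) By (3) and Cauchy–Schwarz,
$$\mathcal L_{\rm Ora}\cdot\mathbf{KL}(Q\|P)\ge\frac K2\Big(\sum_l\frac{\sqrt{V_lB_l}}{\nu_l}\Big)^2,$$
and Theorem 1 gives the first claim. For the second, apply Theorem 1 and the inequality of arithmetic and geometric means to each term $KV_l/(2\nu_l^2)+B_l/\lambda$.

(b) Let $S_\mu^2$ be the empirical variance of $\mu$. If $R\le S_\mu^2/4$, then $S\ge S_\mu/2$. Since $V\le R$, Theorem 1 leaves three possibilities:
$$R>S_\mu^2/4,\qquad B>c_0M,\qquad\text{or}\qquad BR\ge S_\mu^2/(4C_0).\tag{5}$$
In each case $KR/2+B/\lambda\ge c\min\{1,M/\lambda,\lambda^{-1/2}\}$. With $t=\lambda/N$, Gaussian integration gives
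$$\mathbf E_{\mathbb D}\,e^{\lambda(\mathcal L-\mathcal L_{\mathbb D})}=e^{\lambda K/2}(1+t)^{-NK/2}\exp\Big(\frac{Nt^2|f-\mu|^2}{2(1+t)}\Big).$$
Hence $\Psi/\lambda\ge\frac K2\big(1-\log(1+t)/t\big)\ge c\min\{1,t\}$. ∎

## B Proof of the lower bound in Theorem 3

From now on (A1) and (A3) hold, $r=r(\gamma)$ and $\Lambda=\log n$. Constants may depend on $d,\beta,\gamma$ and on fixed auxiliary parameters. They never depend on the hyperparameters or on $Q$. A *sinusoid* is a function $\cos(\omega^Tx+b)$.

**Lemma 2. (Structure of the mean)** *Let $Q$ be factorized and $B\le c_0M$.*

*(i) For every $q$, we have $\sigma\min\{1,1/\ell_q\}\lesssim\sqrt V$.*

*(ii) If $\min_q\ell_q\le1$, then $\bar f=\sum_mc_mg_m+f^\circ$, where*
$$g_m(x)=e^{-|D(x-u_m)|^2/2},\qquad\sum_m|c_m|\lesssim\sqrt{VB},$$
*and $f^\circ$ is a signed mixture of sinusoids of total mass $\lesssim B\sqrt{V/M}$. Moreover, $\|g_m\|_1\le\prod_q\min\{1,\sqrt{2\pi}\ell_q+1/G\}$.*

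*(iii) Let $I$ be a non-empty set of coordinates, $s\ge2$ a fixed integer and $w>0$. Let $T$ be a linear functional with $|T\cos(\omega^Tx+b)|\le\min\{1,w|\omega_I|\}^s$ for all $\omega,b$. Put $\ell_I=\min_{q\in I}\ell_q$ and $t=w/\min\{1,\ell_I\}$. Then*
$$|T\bar f|\lesssim tB\sqrt{V/M}+t^s\sqrt{VB}.$$

**Proof.** (i) The grid contains at least $K/3$ disjoint pairs that differ by $\lfloor G/2\rfloor/G\ge1/3$ in coordinate $q$. Sum the variance bound of Lemma 1 over these pairs, using $\operatorname{Var}Y\le2\operatorname{Var}f(x)+2\operatorname{Var}f(x')$.

(ii) By (i), $\sigma\lesssim\sqrt V$. As in Gal and Turner (2015), $\mathbf E_P\phi_m=g_m\cos b_m$. Take $c_m=\sigma\sqrt{2/M}\,\bar a_m\cos b_m$, so that $\sum_m|c_m|\le2\sigma\sqrt B$. The remainder integrates the features against $q_m-p$. By (F2) and (F3), its mass is at most
$$\sigma\sqrt{2/M}\sum_m|\bar a_m|\int|q_m-p|\le\sigma\sqrt{2/M}\,\sqrt{2B_a}\sqrt{2B_z}\lesssim B\sqrt{V/M}.$$
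The bound on $\|g_m\|_1$ compares a unimodal sum with its integral in each coordinate.

(iii) Put $\rho=\min\{1,1/\ell_I\}$, so that $w/\ell_I=\rho t$. Since $\min\{1,y\}^s\le\min\{y,y^s\}$,
$$|T\phi_m|^2\le4\rho^2t^2\,\Gamma(z_m),\qquad\Gamma(z_m)=\tfrac14\min\{|z_m|^2,\ t^{2s-2}|z_m|^{2s}\}.$$
We have $\mathbf E_Pe^{\Gamma(z_m)}\le1+\mathbf E_P[\Gamma(z_m)e^{|z_m|^2/4}]\le1+Ct^{2s-2}$. So (F1) gives $\sum_m\mathbf E_Q\Gamma(z_m)\le B+CMt^{2s-2}$. By Cauchy–Schwarz,
$$|T\bar f|\lesssim\sigma\rho\,t\sqrt{B/M}\,\big(\sqrt B+\sqrt M\,t^{s-1}\big).$$
Now apply (i). ∎

The hard targets consist of a slow wave and a narrow spike. Fix a smooth function $\chi\ge0$, not identically zero, with compact support in $(0,1)^d$. Let $x^\circ$ be the grid point with all coordinates equal to $\lfloor G/4\rfloor/G$. For multiples $w$ of $1/G$ with $w\to0$ and $Gw\to\infty$, put
$$\mu^w(x)=c_1\big[\cos(2\pi x^{(1)})+w^\alpha\chi((x-x^\circ)/w)\big],$$
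where $x^{(1)}$ is the first coordinate. The Fourier coefficients of the spike are $O(w^{\alpha+d}(1+w|j|)^{-s})$ for every $s$. As $2\alpha+d=2\beta$, we have $\mu^w\in\mathcal W$ for a small constant $c_1$.

**Lemma 3. (Unresolved spike)** *Let $\mu=\mu^w$. Suppose that $1/n\le w\lesssim\bar\ell\,n^{-\eta}$ for some $\bar\ell\le1$ and a fixed $\eta>0$. Suppose that a sequence of hyperparameters and factorized posteriors satisfies $B\le c_0M$, $R\to0$ and*
$$\sqrt{VB}\le\bar\ell^{-d},\qquad B\sqrt{V/M}=o\big(\min\{1,\bar\ell\,w^{\alpha-1}\}\big).$$
*Then $\|\bar f-\mu\|^2\gtrsim w^{2\beta}$.*

**Proof.** Let $\ell_q$ be the largest length scale. If $\ell_q\le1$, then $R\to0$ and Lemma 2(ii) give
$$1\lesssim\|\bar f\|_1\lesssim\bar\ell^{-d}(\ell_q+1/G)^d+o(1).$$
Since $G\bar\ell\to\infty$, we have $\min\{1,\ell_q\}\gtrsim\bar\ell$ in either case.

Let $Tg$ be $2^{-s}$ times the $s$-th forward difference of $g$ with step $w$ in coordinate $q$, averaged over the grid points in $x^\circ+[0,w)^d$. For large $n$, all points involved lie in the grid. We have
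$$|Tg|\le w^{-d/2}\|g\|,\qquad|T\cos(\omega^Tx+b)|\le|\sin(w\omega_q/2)|^s.$$
The shifted cubes miss the spike, and the wave contributes $O(w^s)$. Hence $|T\mu|\gtrsim w^\alpha$ for $s>\alpha$.

Lemma 2(iii) applies with $I=\{q\}$ and $t\lesssim w/\bar\ell$. For a large fixed $s$ it gives
$$|T\bar f|\lesssim(w/\bar\ell)B\sqrt{V/M}+n^{-s\eta}\bar\ell^{-d}=o(w^\alpha).$$
Therefore $\|\bar f-\mu\|\gtrsim w^{\alpha+d/2}=w^\beta$. ∎

**The case $\gamma>1/2$.** Here $r<1/2$ and $1-r\le(1+\gamma)/3<\gamma$. Define
$$v=n^{-r},\qquad w_0=v^{1/(2\beta)},\qquad\ell_0=(v\sqrt n)^{-1/d},\qquad\zeta=n^{1-3r/2-\gamma/2}.$$
Let $w_*=\ell_0$ if $\alpha\ge1$, and $w_*=w_0$ otherwise. Comparing exponents shows that the three lower bounds on $r$ in its definition are, in order, equivalent to
$$\text{(a)}\ \ \zeta\le1,\qquad\text{(b)}\ \ w_0\le\ell_0,\qquad\text{(c)}\ \ \zeta\le\ell_0w_*^{\alpha-1}.\tag{6}$$
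All three hold, and at least one is an equality. Since $r/(2\beta)<1/(4\beta)<1/(2\beta+d)$, the product $Gw_0$ grows at least like a positive power of $n$.

Round $w_*$ up to a multiple $w$ of $1/G$ and take $\mu=\mu^w$. We claim that for every small $\eta>0$ and all large $n$, for all hyperparameters and factorized $Q$,
$$B\le n^{1-r+\eta}\quad\Longrightarrow\quad R>n^{-r-4\eta}.\tag{7}$$
Suppose that this fails along a subsequence. Then $B=o(M)$, and $V\le R$ gives
$$\sqrt{VB}\le\ell_0^{-d}n^{-\eta},\qquad B\sqrt{V/M}\le\zeta n^{-\eta}.$$
By (6), Lemma 3 applies with $\bar\ell=\ell_0n^{\eta/d}$, which is at most one for small $\eta$. It gives $R\gtrsim w^{2\beta}\ge n^{-r}$, a contradiction. This proves (7), and hence $F(\mu)\ge n^{-r-4\eta}/2$.

**The case $\gamma_1\le\gamma\le1/2$.** Apply (5) to $\mu=c_1\cos(2\pi x^{(1)})$. It gives $F(\mu)\gtrsim\min\{M/n,n^{-1/2}\}\asymp n^{\gamma-1}$.

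**The case $\gamma<\gamma_1$.** We use the classical rank bound for sums of exponentials. Let $H(g)$ be the matrix with entries $g(x+x')$, where $x,x'$ are grid points with all coordinates below $\lfloor G/2\rfloor/G$. Then
$$\|H(g)\|_F\le K\|g\|,\qquad\|H(g)\|_{\rm op}\le K\|g\|_1,$$
and $H$ maps a sinusoid to a matrix of rank at most two.

Let $g$ be the spike of $\mu^w$. Each point of its support occurs at least $K/4^d$ times in $H(g)$. So $\|H(g)\|_F^2\gtrsim K^2w^{2\beta}$, while $\|H(g)\|_{\rm op}^2\lesssim K^2w^{2\beta+d}$. For every realization of $f$, the matrix $H(\mu^w-f)$ differs from $H(g)$ by a matrix of rank at most $2M+2$. The Eckart–Young theorem gives
$$\|f-\mu^w\|^2\ge w^{2\beta}(c-CMw^d).$$
Take $w$ close to a small constant times $M^{-1/d}$. Then $Gw\to\infty$ because $\gamma<\gamma_1$, and $R\gtrsim M^{-2\beta/d}$. ∎

## C Proof of the upper bound in Theorem 3 and of Theorem 5

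Let $\mu_{\le J}$ be the Fourier sum of $\mu\in\mathcal W$ over $|j|\le J$. We have
$$\sum_j|\mu_j|\lesssim1,\qquad\|\mu-\mu_{\le J}\|^2\lesssim J^{-2\beta}+G^{-2\beta}.\tag{8}$$
The first bound is Cauchy–Schwarz. For the second, apply Parseval's identity on the grid. In each class modulo $G$, separate the frequency in $(-G/2,G/2]^d$. The others satisfy $\sum[j]^{-2\beta}\lesssim G^{-2\beta}$, so Cauchy–Schwarz applies again.

Write $\mu_{\le J}$ as a sum of real terms of the form $1$, $\cos(2\pi j^Tx)$ or $\sin(2\pi j^Tx)$, with coefficients $\theta_\iota$ and frequencies $j_\iota$. Then $\sum_\iota[j_\iota]^{2\beta}\theta_\iota^2\le2$. All length scales below equal one number $\ell\ge n^{-1/2}$.

To *pin* a good feature to a term with frequency $j$, give $z_m$ the law $\mathcal N(2\pi\ell j,n^{-2}I)$. If $j\ne0$, choose $u_m$ parallel to $j$, with $|u_m|\le1$, so that $\cos(2\pi j^T(x-u_m)+b_m)$ is the required term. If $j=0$, take $u_m=0$ and divide the mean weight by $\cos b_m$. Pinning costs divergence $O(\Lambda+\ell^2|j|^2)$. The bias and the variance of a pinned feature are $O(n^{-2}\ell^{-2})=O(1/n)$. Unpinned frequencies keep their prior, and unused features have $\bar a_m=0$.

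**The case $\gamma\le1/2$.** Let $J=c\min\{M^{1/d},n^{1/(2\beta+d)}\}$ with a small constant $c$, and let $\ell=1/J$ and $\sigma^2=M$. Pin one feature to each term, with mean weight $\theta_\iota/\sqrt2$. Take $a\sim\mathcal N(\bar a,n^{-2}I)$. Then $B\lesssim M\Lambda$ and $V\lesssim M/n^2+1/n$. By (8), $R\lesssim J^{-2\beta}$, so $R+B/n\lesssim n^{-r}\Lambda$.

**The case $\gamma>1/2$.** Use the notation of (6). Take $\sigma^2=v$, $J=1/w_0$ and $a\sim\mathcal N(\bar a,I)$. We represent the terms of $\mu_{\le J}$ in two ways.

*Pinned terms.* For a term $\iota$, use
$$p_\iota=\big\lceil M[j_\iota]^{-2\beta}/(nv^2)\big\rceil$$
pinned features, each with mean weight $\theta_\iota/(p_\iota\sigma\sqrt{2/M})$. These contribute
$$O\Big(\sum_\iota\frac{M\theta_\iota^2}{vp_\iota}\Big)=O(nv)$$
to $|\bar a|^2$. The rounding changes $p_\iota$ by a bounded factor, because $[j_\iota]^{2\beta}\lesssim1/v$ and $M\gtrsim nv$. Since $M/(nv^2)\asymp nv/\zeta^2$, both the number of pinned features and the divergence of their frequencies are
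$$O\big(nv\,\Theta/\zeta^2\big),\qquad\Theta=\sum_{\iota\text{ pinned}}[j_\iota]^{-2\beta}(\Lambda+\ell^2|j_\iota|^2).\tag{9}$$

*Bumps.* For $\ell=\ell_0$, the part $\mu_{\le1/\ell}$ can be represented without moving any frequency. Let $U=\lceil\Lambda/\ell\rceil$, and for $u\in\mathbb Z^d/U$ put
$$c_u=(\sqrt{2\pi}\,\ell U)^{-d}\sum_{|j|\le1/\ell}\mu_j\,e^{2\pi^2\ell^2|j|^2}e^{2\pi\mathrm i\,j^Tu}.$$
Poisson summation gives
$$\sum_uc_ue^{-|x-u|^2/(2\ell^2)}=\sum_{|j|\le1/\ell}\mu_j\sum_{k\in\mathbb Z^d}e^{2\pi^2\ell^2(|j|^2-|j+Uk|^2)}e^{2\pi\mathrm i(j+Uk)^Tx}=\mu_{\le1/\ell}(x)+O(e^{-\Lambda^2}).$$
On the unit cube, restricting the sum to $u\in[-1,2)^d$ adds an error $O(e^{-1/(4\ell^2)})$. Both errors are $o(1/n)$, since $\ell_0$ is a negative power of $n$. By the discrete Parseval identity, the remaining coefficients satisfy $\sum_uc_u^2\lesssim U^{-d}\ell^{-2d}$.

There are $(3U)^d=o(M)$ remaining points $u$. Make each of them the pseudo-input of $p=\lfloor M/(8(3U)^d)\rfloor$ good features, with mean weights $c_u/(p\,\sigma\sqrt{2/M}\cos b_m)$. Together these features have the restricted sum as their mean. They contribute $O(\ell_0^{-2d}/v)=O(nv)$ to $|\bar a|^2$.

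*The choice.* We use whichever condition in (6) is an equality.

- If (a) is an equality, take $\ell=w_0$ and pin all terms. Then $\Theta\lesssim\Lambda=\Lambda\zeta^2$.
- If (b) is an equality, take $\ell=\ell_0=w_0$ and use bumps only. Then $\Theta=0$.
- If (c) is an equality, take $\ell=\ell_0$, use bumps for $|j|\le1/\ell_0$ and pin the other terms. Then
$$\Theta\lesssim\Lambda\ell_0^2\sum_{1/\ell_0<|j|\le1/w_0}|j|^{2-2\beta}\lesssim\Lambda^2\ell_0^2w_*^{2\alpha-2}=\Lambda^2\zeta^2.$$

In each case (9) is $O(nv\Lambda^2)=o(M)$. So there are enough good features, and $B\lesssim nv\Lambda^2$. The summands of $f$ are independent, which gives $V\le2\sigma^2(1+|\bar a|^2/M)\lesssim v$. By (8), $R\lesssim v$. None of the hyperparameters depends on $\mu$. This completes the proof of Theorem 3. ∎

**Proof of Theorem 5.** Take $J$, the hyperparameters, $Q_z$ and $\bar a$ as in the case $\gamma\le1/2$. Now $J\asymp n^{1/(2\beta+d)}$ and $B_z\lesssim J^d\Lambda$. Let $\Phi_z$ be the linear map $a\mapsto f$. As before, $\mathbf E\|\Phi_z\bar a-\mu\|^2\lesssim J^{-2\beta}$.

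Fix $\eta>0$. Let $\Pi$ be the orthogonal projection of grid functions onto piecewise polynomials of degree below $s$, on cubes of side $\asymp\ell n^{-\eta}$. Its rank is $O(J^dn^{d\eta})$. Let $\Pi_z$ be the projection of $\mathbb R^M$ onto $(\ker\Pi\Phi_z)^\perp$, and take
$$a\,|\,z\sim\mathcal N\big(\bar a,\ I-(1-\epsilon)\Pi_z\big),\qquad\epsilon=1/(nM).$$
By the chain rule, $B\lesssim J^dn^{d\eta}\Lambda$. We have $\mathbf E\|\Pi\Phi_z(a-\bar a)\|^2\le2M\epsilon=2/n$. Taylor's theorem gives
$$\mathbf E\|(I-\Pi)\Phi_z(a-\bar a)\|^2\le2\sum_m\mathbf E\|(I-\Pi)\phi_m\|^2\lesssim Mn^{-2s\eta},$$
which is $O(1/n)$ for a large fixed $s$. Thus $R+B/n\lesssim n^{-2\beta/(2\beta+d)+d\eta}\Lambda$, and $\eta$ is arbitrary. ∎

## D Proof of Theorem 4

Put $\xi=\sqrt n\,(N^{-1}\sum_iy^i-\mu)$. This is a centered Gaussian vector with $\operatorname{Var}\langle\xi,g\rangle\le\|g\|^2$ and $\mathbf E\|\xi\|^2\le n/N$. Up to a term that depends on neither $Q$ nor the hyperparameters, (1) equals
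$$\mathcal J=nR/2+B-\sqrt n\,\langle\xi,\bar f-\mu\rangle.$$

Let $\bar f_0$ be the mean of the posterior constructed for Theorem 3. Choose $\delta'>0$ such that $\Lambda n/N+n^{1-r}\Lambda^2=o(Mn^{-2\delta'})$. This is possible because $n/N\le M^{1-\delta}$ and $1-r<\gamma$. Fix $\epsilon>0$ with $2d\epsilon<\min\{\delta',1/4\}$, and an integer $s\ge1/\epsilon$. Let $\Pi$ be the projection onto piecewise polynomials of degree below $s$ on cubes of side $\asymp n^{-3\epsilon}$. Its rank is $O(n^{3d\epsilon})$.

The following events hold with probability tending to one, uniformly in $\mu$.

1. $\|\xi\|^2\le\Lambda n/N$ and $\|\Pi\xi\|\le n^{2d\epsilon}$, by Markov's inequality.
2. $|\langle\xi,g\rangle|\le\Lambda\|g\|$ for $g=\mu$, $(I-\Pi)\mu$ and $\bar f_0-\mu$, and for the indicators of all axis-parallel boxes of the grid. This is a union bound, as there are at most $K^2\le n^2$ boxes.
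3. $|\langle\xi,g\rangle|\le\Lambda$ for all sinusoids $g$. Indeed, this inner product is $2\pi G$-periodic in each $\omega_q$ and $O(\|\xi\|)$-Lipschitz in $(\omega,b)$, so a net of polynomial size suffices.

We work on these events. Comparison with the posterior of Theorem 3 shows that the trained model has $\mathcal J\lesssim n^{1-r}\Lambda^2$. Completing the square gives $\mathcal J\ge B-\|\xi\|^2/2$. Hence $B\le Mn^{-2\delta'}$, and Lemma 2 applies. We bound the noise term in two cases.

*Case 1: $\min_q\ell_q\le n^{-\epsilon}$.* Each $g_m$ is a product of unimodal functions with values in $[0,1]$. It is therefore an average of indicators of boxes. By event 2 and Jensen's inequality, $|\langle\xi,g_m\rangle|\le\Lambda\|g_m\|_1^{1/2}$. Lemma 2(ii) and event 3 give
$$|\langle\xi,\bar f\rangle|\lesssim\Lambda\sqrt{VB}\,\big((n^{-\epsilon}+1/G)^{1/2}+n^{-\delta'}\big)=o(\sqrt{VB}).$$
Also $|\langle\xi,\mu\rangle|\lesssim\Lambda$.

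*Case 2: $\min_q\ell_q>n^{-\epsilon}$.* Let $Tg=\langle\xi,(I-\Pi)g\rangle$. For a sinusoid $g$ with frequency $\omega$, events 1 and 3 give $|Tg|\lesssim n^{2d\epsilon}$. Taylor's theorem gives
$$|Tg|\lesssim\|\xi\|(n^{-3\epsilon}|\omega|)^s\le(n^{-2\epsilon}|\omega|)^s.$$
So Lemma 2(iii) applies to $T/(Cn^{2d\epsilon})$, with all coordinates in $I$, $w=n^{-2\epsilon}$ and $t\le n^{-\epsilon}$. It yields
$$|T\bar f|\lesssim n^{2d\epsilon}\sqrt{VB}\,(n^{-\delta'}+n^{-1})=o(\sqrt{VB}).$$
Moreover, $\langle\xi,\bar f-\mu\rangle=T\bar f-T\mu+\langle\Pi\xi,\bar f-\mu\rangle$. Here $|T\mu|\lesssim\Lambda$, and the last term is at most $n^{1/4}\sqrt R$ in absolute value.

Since $V\le R$, both cases give, for large $n$,
$$\sqrt n\,|\langle\xi,\bar f-\mu\rangle|\le nR/4+B/2+C\sqrt n\,\Lambda.$$
As $r<1/2$, the bound on $\mathcal J$ now implies
$$R+B/n\lesssim n^{-r}\Lambda^2.\tag{10}$$
This proves (a). Part (b) follows from (10) and (7).

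For (c), let $\gamma>\gamma_2$. Then $r=\beta/(2\beta+d)$, $\ell_0=w_0$ and $\zeta=n^{-(\gamma-\gamma_2)/2}w_0^\alpha$. Take $\mu=\mu^w$ with $w\asymp w_0n^{-\eta'}$, where $\eta'>0$ is so small that $Gw\to\infty$, $w\ge1/n$ and $\alpha\eta'<(\gamma-\gamma_2)/2$. By (10),
$$\sqrt{VB}\lesssim\ell_0^{-d}\Lambda^2,\qquad B\sqrt{V/M}\lesssim\zeta\Lambda^3=o(w^\alpha).$$
Lemma 3 applies with $\bar\ell=\ell_0\Lambda^{-3}$ and gives
$$\|\bar f-\mu\|^2\gtrsim w^{2\beta}\asymp n^{-\beta/(2\beta+d)-2\beta\eta'}.$$
Choosing also $2\beta\eta'<\eta$ proves (c). ∎
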